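# A Cube Root Law for Monotone Variational Inequalities with Finitely Many Non-Lipschitz Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities in Hilbert spaces whose operator $T$ is maximal monotone, everywhere defined, bounded on bounded sets, and known only through an oracle returning one arbitrary element of $T(x)$. We give a method that converges strongly to the solution nearest to the initial iterate, whenever solutions exist. Suppose also that, at each point, $T$ is $L$-Lipschitz except along $m\ge1$ directions, which are unknown and may depend on the point. With suitable parameters, the method reaches gap $\varepsilon$ on a ball of radius $R$ containing a solution after $m+m^{1/3}LR^2/\varepsilon$ oracle calls, up to logarithmic factors. The size of the jumps of $T$ enters only the logarithms. In infinite dimension no deterministic method does better on this class, up to logarithmic factors, unless the classical bound for bounded operators is already smaller.

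**Keywords:** Monotone variational inequalities, Point-to-set operators, Oracle complexity, Inscribed ellipsoids, Strong convergence.

**Mathematics Subject Classification (2020):** 47J20, 65K15, 90C60.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a monotone operator $T:\mathcal H\to\mathcal P(\mathcal H)$. The problem VIP$(T,C)$ asks for $x^*\in C$ and $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in C.$$
Its solution set is $S(T,C)$. Given an initial point $x^0\in C$, we measure accuracy by the usual restricted gap
$$\operatorname{Gap}_R(y):=\sup\{\langle w,y-z\rangle:\ z\in C,\ \|z-x^0\|\le R,\ w\in T(z)\}.$$

For point-to-point $L$-Lipschitz operators, the extragradient method of Korpelevich [12], with averaging, attains gap $\varepsilon$ after $O(LR^2/\varepsilon)$ evaluations [16]. Bello Cruz and Iusem [2] combined it with the projection technique of Solodov and Svaiter [22], and obtained strong convergence to the solution nearest to $x^0$. They left out point-to-set operators for a specific reason. Such operators are often given by an *oracle* that supplies just one element of $T(x)$, and an arbitrary element does not produce a valid extragradient step. The point-to-set methods in [10] and, recently, in [9] need stronger access to $T$.

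One element suffices for convergence, by regularization [3] or by bundling [5]. The difficulty is speed. If the elements have norm at most $M$, the optimal dimension-free bound is $O(M^2R^2/\varepsilon^2)$ [16, 18], and this bound does not distinguish one kink from infinitely many.

More is known for minimization. For a convex function with $m$ unknown $L$-smooth pieces and quadratic growth $\mu$, Zhang and Sra [25] obtained $O(m^2(L/\mu)\log(1/\varepsilon))$ calls, and Lin and Zhang [15] improved this to $O(m\sqrt{L/\mu}\log(1/\varepsilon))$. Their methods use the values of the objective, which a general monotone operator does not have.

We ask whether the rate of Korpelevich's method can be kept with a one-element oracle, and at what price. We use the following class of operators.

**Definition 1.** *Let $m\ge0$ be an integer and $L>0$. $T$ is $(m,L)$-regular if for every $x\in\mathcal H$ there are a vector $u_x$ and a subspace $V_x$, with $\dim V_x\le m$, such that*
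$$\operatorname{dist}(v-u_x,V_x)\le L\|y-x\|\qquad\forall y\in\mathcal H,\ \forall v\in T(y).\tag{1}$$

For $m=0$ this is Lipschitz continuity. For $m\ge1$ the operator may have jumps of any size, in directions that vary with $x$. The class contains operators with $m+1$ Lipschitz branches, and sums of a Lipschitz operator and the subdifferential of a convex composite function with $m$ smooth components (Proposition 1).

Our main result, Theorem 4, determines the deterministic oracle complexity of this class. Let $C$ be a ball of radius $R$ in an infinite dimensional space, and let $m\ge1$, $M\ge LR$ and $\varepsilon\le LR^2$. For $(m,L)$-regular monotone operators bounded by $M$ on $C$, the complexity is
$$\min\Big\{\frac{M^2R^2}{\varepsilon^2},\ m+m^{1/3}\frac{LR^2}{\varepsilon}\Big\}$$
up to logarithmic factors. So the order $1/\varepsilon$ survives, and the price is the cube root of $m$. The method that attains the second term works on any closed convex set, and keeps the strong convergence to the nearest solution obtained in [2].

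The upper bound comes from showing that about $m$ oracle calls suffice for a proximal step of length $m^{2/3}/L$. The main new tool is Lemma 3. It applies (1) near random averages of the queried points, which lie much closer together than the points themselves, and uses monotonicity to carry the information back to the oracle's answers. For the lower bound we construct a monotone operator whose steep directions move along with the method and conceal the next useful direction.

Several ingredients are borrowed. The inner procedure is a regularized form of the method of inscribed ellipsoids [23], and Proposition 2(iii) adapts its volume inequality [11, 23]. Other combinations of cutting planes with quadratic regularization or subgradient steps appear in [13, 21]. We also use the accuracy certificates of [17], the transportation formula of [4], and sampling in the manner of Maurey [19]. The outer loop is Halpern's iteration with inexact resolvents, as in [8]. The resisting oracle technique is that of [18]; see also [7].

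The results have some limitations. We count oracle calls only: between calls the method solves a convex program that does not involve $T$, but is more expensive than a projection. The optimal bound requires setting one parameter from $m$ and $L$, although convergence does not. The lower bound concerns deterministic methods and the whole class of Definition 1, and we do not claim it for the subclasses in Proposition 1.

## 2 Preliminary results

We write $B(a,r)$ for a closed ball, $G(T)$ for the graph of $T$, $N_C$ for the normal cone operator, and $u\otimes u$ for the map $v\mapsto\langle u,v\rangle u$. Constants in $O(\cdot)$ are absolute. We call $T$ *admissible* if it is maximal monotone, has nonempty values on all of $\mathcal H$, and is bounded on bounded sets.

**Lemma 1.** *Let $T$ be admissible, $\alpha>0$ and $J:=(I+\alpha^{-1}(T+N_C))^{-1}$.*

*i) $J$ and $I-J$ are nonexpansive maps defined on $\mathcal H$, the fixed point set of $J$ is $S(T,C)$, and $J(x)$ solves VIP$(T+\alpha(\cdot-x),C)$.*

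*ii) Suppose that $S(T,C)\neq\emptyset$, and let $x^*$ be the projection of $x^0$ onto it. Put $\hat x^0=x^0$ and $\hat x^{k+1}=(x^0+(k+1)J(\hat x^k))/(k+2)$. Then $\hat x^k\to x^*$ strongly, and*
$$\|\hat x^k-x^*\|\le\|x^0-x^*\|,\qquad\|\hat x^k-J(\hat x^k)\|\le\frac{2\|x^0-x^*\|}{k+1}.$$

*Proof.* i) $T+N_C$ is maximal monotone by [20]. The rest is in Chapter 23 of [1].

ii) Convergence is proved in [24], and the second inequality in [14]. The first follows by induction. □

Given finitely many pairs $(z^j,u^j)\in G(T)$ and a probability vector $p$, define
$$z_p:=\sum_jp_jz^j,\qquad u_p:=\sum_jp_ju^j,\qquad e(p):=\sum_jp_j\langle u^j,z^j-z_p\rangle.$$
The next lemma is the transportation formula of [4].

**Lemma 2.** *If $T$ is monotone, then*

*i) $e(p)=\frac12\sum_{i,j}p_ip_j\langle u^i-u^j,z^i-z^j\rangle$, and every term of this sum is nonnegative;*

*ii) $\langle u_p-v,y-z_p\rangle\le e(p)$ for all $(y,v)\in G(T)$.*

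*Proof.* For (i), expand the double sum. For (ii), expand $\sum_jp_j\langle u^j-v,z^j-y\rangle\ge0$. □

**Proposition 1.** *i) If $T(x)\subset\operatorname{conv}\{F_0(x),\dots,F_m(x)\}$ for all $x$, where each $F_i:\mathcal H\to\mathcal H$ is $L$-Lipschitz, then $T$ is $(m,L)$-regular.*

*ii) Let $T(x)=A(x)+c'(x)^*\partial h(c(x))$, where $A$ is $L$-Lipschitz, $c:\mathcal H\to\mathbb R^m$ has a $\beta$-Lipschitz derivative, and $h:\mathbb R^m\to\mathbb R$ is convex and $\gamma$-Lipschitz. Then $T$ is $(m,L+\beta\gamma)$-regular.*

*Proof.* i) Take $u_x=F_0(x)$ and $V_x=\operatorname{span}\{F_i(x)-F_0(x)\}$, and compare $\sum_i\theta_iF_i(y)$ with $\sum_i\theta_iF_i(x)$.

ii) Take $u_x=A(x)$, and let $V_x$ be the range of $c'(x)^*$. Compare $A(y)+c'(y)^*t$ with $A(x)+c'(x)^*t$, where $\|t\|\le\gamma$. □

## 3 An oracle method with strong convergence

We first describe the inner procedure. Its data are an admissible operator $F$, a point $a\in C$, a radius $r>0$ and an integer $n\ge1$.

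Let $\mathcal E$ be the set of positive definite self-adjoint operators $P\preceq I$ such that $I-P$ has finite rank. For $P\in\mathcal E$, the determinant is well defined, and we write $\|u\|_P=\langle u,Pu\rangle^{1/2}$. Put
$$\sigma:=\frac r{\sqrt n},\qquad\Phi(x,P):=\frac{\|x-a\|^2}{\sigma^2}-\log\det P.$$

**Procedure S$(F,a,r,n)$**

**Step $j$** $(j=0,1,\dots)$. Given $(z^i,u^i)$ for $i<j$, define $s_i(x):=\langle u^i,z^i-x\rangle$ and
$$\mathcal F_j:=\{(x,P)\in C\times\mathcal E:\ \sigma\|u^i\|_P\le s_i(x)\ \ \forall i<j\}.\tag{2}$$
If $\mathcal F_j=\emptyset$ or $\inf_{\mathcal F_j}\Phi>4n$, go to the final step. Otherwise take a minimizer $(z^j,P_j)$ of $\Phi$ on $\mathcal F_j$, and obtain $u^j\in F(z^j)$ from the oracle. If $u^j=0$, go to the final step.

**Final step.** Let $N$ be the number of calls made. Choose a probability vector $\lambda$ attaining
$$\bar\varepsilon:=\min_\lambda\ \max_{x\in C\cap B(a,r)}\sum_{j<N}\lambda_js_j(x)=\max_{x\in C\cap B(a,r)}\ \min_{j<N}s_j(x),\tag{3}$$
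and return $z_\lambda$ and $\bar\varepsilon$.

The equality in (3) is the minimax theorem. Condition (2) says that the ellipsoid $x+\sigma P^{1/2}B(0,1)$ lies in all the half-spaces found so far. Without the ellipsoid, the step would project the anchor $a$ onto an intersection of $C$ with half-spaces, as in [2]. The ellipsoid keeps the next point away from their boundaries, and this makes an arbitrary element of $F(z^j)$ useful.

The method has two exogenous parameters, $\alpha>0$ and $\rho>0$. Put $\rho_k:=\rho/(k+1)^3$.

**Algorithm A**

**Initialization step.** Take $x^0\in C$.

**Iterative step.** Given $x^k$, obtain $u\in T(x^k)$ and set
$$T_k:=T+\alpha(\cdot-x^k),\qquad a:=x^k,\qquad r:=\rho_k+2\|u\|/\alpha.$$

a) Run S$(T_k,a,r,n)$ for $n=1,2,4,\dots$ until $\bar\varepsilon\le\alpha r^2/16$.

b) If $r>\rho_k$, replace $(a,r)$ by $(z_\lambda,r/2)$ and return to (a). Otherwise define
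$$y^k:=z_\lambda,\qquad x^{k+1}:=\frac{x^0+(k+1)y^k}{k+2}.\tag{4}$$

### 3.1 Analysis of Procedure S

We start with the progress made by one step. Write $\Phi_j:=\Phi(z^j,P_j)$.

**Proposition 2.** *i) If $\mathcal F_j\ne\emptyset$, then $\Phi$ attains its minimum on $\mathcal F_j$.*

*ii) If $(x',P')\in\mathcal F_j$, then $\|x'-z^j\|^2\le2\sigma^2(\Phi(x',P')-\Phi_j)$.*

*iii) If $u^j\ne0$ and $(x',P')\in\mathcal F_{j+1}$, then $\Phi(x',P')\ge\Phi_j+2\log(9/8)$.*

*Proof.* i) Replace $P$ by its compression to $\operatorname{span}\{u^i:i<j\}$, extended by the identity. This preserves the constraints. It does not decrease $\det P$, by Fischer's inequality and $P\preceq I$. In terms of $x$ and the matrix $P^{1/2}$, the problem is now convex, with closed and bounded sublevel sets. Hence it has a solution.

ii) Put $P=P_j$, $\Phi'=\Phi(x',P')$, $d=(x'-z^j)/\sigma$ and $\bar x=(z^j+x')/2$. We work in a finite dimensional subspace containing $d$, $u^0,\dots,u^j$ and the ranges of $I-P$ and $I-P'$. All operators are extended by the identity outside it.

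By simultaneous diagonalization, $P'=WW^*$ and $P=W\operatorname{diag}(\gamma_l^2)W^*$, with $W$ invertible and $\gamma_l>0$. Let $Q_0=W\operatorname{diag}(\gamma_l)W^*$. The Cauchy–Schwarz inequality gives $\|v\|_{Q_0}^2\le\|v\|_P\|v\|_{P'}$, so that $Q_0\in\mathcal E$. Also,
$$\Phi(\bar x,Q_0)=\tfrac12(\Phi_j+\Phi')-\tfrac14\|d\|^2.\tag{5}$$

Fix $i<j$, and put $s=s_i(z^j)/\sigma\ge\|u^i\|_P$ and $s'=s_i(x')/\sigma\ge\|u^i\|_{P'}$. Then $s_i(\bar x)\ge0$ and
$$\frac{s_i(\bar x)^2}{\sigma^2}=ss'+\frac{\langle u^i,d\rangle^2}4=\frac{s^2+2ss'+s'^2}4.$$
Therefore the inequalities in (2) hold at $\bar x$ for each of the operators
$$Q_0,\qquad Q_1:=Q_0+\tfrac14d\otimes d,\qquad Q_2:=\tfrac14(P+2Q_0+P').$$
In particular $\Phi_j\le\Phi(\bar x,Q_0)$, and (5) gives (ii).

iii) Let $\gamma=\max_l\gamma_l$. Suppose first that $\gamma\ge2$. Then $Q_2\in\mathcal E$ and
$$\frac{\det Q_2}{\det Q_0}=\prod_l\frac{(1+\gamma_l)^2}{4\gamma_l}\ge\frac98.$$
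The claim follows from (5) and $\Phi_j\le\Phi(\bar x,Q_2)$.

Suppose now that $\gamma<2$. The new constraint reads $\|W^*u^j\|\le-\langle u^j,d\rangle$, which implies $\|W^{-1}d\|\ge1$. Hence
$$\frac{\det Q_1}{\det Q_0}=1+\sum_l\frac{(W^{-1}d)_l^2}{4\gamma_l}\ge\frac98.$$
Since $Q_0\preceq I$, at most one eigenvalue of $Q_1$ exceeds $1$, and it is at most $1+\|d\|^2/4$. Lowering it to $1$ gives $\hat Q\in\mathcal E$ with $\hat Q\preceq Q_1$ and $\log\det\hat Q\ge\log\det Q_1-\|d\|^2/4$. By (5),
$$\Phi_j\le\Phi(\bar x,\hat Q)\le\tfrac12(\Phi_j+\Phi')-\log(9/8).\qquad\square$$

**Corollary 1.** *Procedure S makes $N\le18n$ calls, all at points of $C\cap B(a,2r)$. If $x\in C$ and $s_j(x)>0$ for all $j<N$, then*
$$4n<\frac{n\|x-a\|^2}{r^2}+\log\det\Big(I+\sigma^2\sum_{j<N}\frac{u^j\otimes u^j}{s_j(x)^2}\Big).\tag{6}$$

*Proof.* A call at step $j$ requires $2j\log(9/8)\le\Phi_j\le4n$. This gives $j\le17n$ and $\|z^j-a\|\le2r$.

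For $x$ as stated, no $u^j$ vanishes, so $\Phi>4n$ on $\mathcal F_N$. If $P$ is the inverse of the operator in (6), then $(x,P)\in\mathcal F_N$, and (6) follows. □

The next lemma is the source of the exponent $1/3$. A direct use of (1) would need $m$ dimensions for each cluster of queried points. Thanks to monotonicity, all clusters can share the same $m$ dimensions.

**Lemma 3.** *Let $F$ be admissible and $(m,L)$-regular. Consider finitely many pairs $(z^j,u^j)\in G(F)$, with indices partitioned into at most $q$ classes such that $\|z^i-z^j\|\le d$ within each class. For every probability vector $p$ there is a subspace $Z$, with $\dim Z\le m+q$, such that*
$$\sum_jp_j\operatorname{dist}(u^j,Z)\le4\sqrt{qL\,e(p)}+\sqrt8\,Ld.\tag{7}$$

*Proof.* Apply Definition 1 at $x=z_p$, and let $\Pi$ be the orthogonal projection onto $V_x^\perp$. Take any probability vector $\hat p$, and put $g=\Pi(u_{\hat p}-u_x)$. Use Lemma 2(ii) for $\hat p$, with $y=z_{\hat p}+g/(2L)$ and $v\in F(y)$. Together with (1), it gives
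$$\frac{\|g\|^2}{2L}\le e(\hat p)+\frac{\langle v-u_x,g\rangle}{2L}\le e(\hat p)+\frac{\|g\|}2\Big(\|z_{\hat p}-z_p\|+\frac{\|g\|}{2L}\Big).$$
By Young's inequality,
$$\|\Pi(u_{\hat p}-u_x)\|^2\le8L\,e(\hat p)+4L^2\|z_{\hat p}-z_p\|^2.\tag{8}$$

We now choose $\hat p$ at random. From each class of $p$-mass $\pi>0$, draw $\lceil q\pi\rceil$ indices according to $p$ conditioned on the class, and give each draw the weight $\pi/\lceil q\pi\rceil$. All draws are independent. Denote them by $j_1,\dots,j_t$, and their weights by $\omega_1,\dots,\omega_t$. Then $t\le2q$, $\omega_i\le1/q$ and $\sum_i\omega_i=1$. Let $\hat p$ be the sum of the masses $\omega_i$ placed at $j_i$, so that $\mathbb E\hat p=p$.

By independence,
$$\mathbb E\|z_{\hat p}-z_p\|^2=\sum_i\omega_i^2\,\mathbb E\|z^{j_i}-\mathbb Ez^{j_i}\|^2\le d^2/q.$$
Let $(j_l')$ be an independent copy of the draws. By Lemma 2(i),
$$e(p)=\tfrac12\sum_{i,l}\omega_i\omega_l\,\mathbb E\langle u^{j_i}-u^{j'_l},z^{j_i}-z^{j'_l}\rangle,$$
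and $\mathbb Ee(\hat p)$ is the same sum restricted to $i\ne l$. The omitted terms are nonnegative, so $\mathbb Ee(\hat p)\le e(p)$.

Put $\nu_i^2=\mathbb E\|\Pi(u^{j_i}-\mathbb Eu^{j_i})\|^2$. The variance of $\Pi u_{\hat p}$ equals $\sum_i\omega_i^2\nu_i^2$, and it is at most the expectation of the left side of (8). Thus
$$\sum_i\omega_i^2\nu_i^2\le8L\,e(p)+4L^2d^2/q.$$
Let $Z$ be spanned by $V_x$ and the vectors $\mathbb Eu^{j_i}$, of which at most $q$ are distinct. Then
$$\sum_jp_j\operatorname{dist}(u^j,Z)\le\sum_i\omega_i\nu_i\le\Big(2q\sum_i\omega_i^2\nu_i^2\Big)^{1/2},$$
and (7) follows. □

**Theorem 1.** *Let $\varepsilon>0$, and suppose that the answers in Procedure S satisfy $\|u^j\|\le M$. Then $\bar\varepsilon\le\varepsilon$ in each of the following cases:*

*i) $n\ge6M^2r^2/\varepsilon^2$;*

*ii) $F$ is $(m,L)$-regular and, with $\kappa:=\max\{1,Lr^2/\varepsilon\}$,*
$$n\ge2(m+2\sqrt\kappa)\log(1+36Mr/\varepsilon)+10^5\kappa^{3/2}.\tag{9}$$

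*Proof.* Suppose that $\bar\varepsilon>\varepsilon$. By (3), some $\tilde x\in C\cap B(a,r)$ has $s_j(\tilde x)>\varepsilon$ for all $j$.

i) Apply (6) at $\tilde x$, and bound the logarithm of the determinant by the trace of the sum. This gives $3n<\sigma^2NM^2/\varepsilon^2\le18M^2r^2/\varepsilon^2$, a contradiction.

ii) Let $x$ maximize $\sum_j\log s_j$ among the points of $C\cap B(a,3r/2)$ at which all $s_j$ are positive. It exists by weak compactness. Define
$$\bar s:=\frac N{\sum_j1/s_j(x)},\qquad p_j:=\frac{\bar s}{Ns_j(x)}.$$
Then $p$ is a probability vector. The optimality condition at $x$ says that $\sum_jp_js_j(x')\le\bar s$ for all $x'\in C\cap B(a,3r/2)$. Since $z_p\in C\cap B(a,2r)$, we may take $x'=(\tilde x+z_p)/2$. We get
$$\varepsilon+e(p)\le2\bar s.\tag{10}$$

Put $q=\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$. Divide $[0,4n]$ into $q$ intervals of equal length, and classify the indices by the interval containing $\Phi_j$. By Proposition 2(ii), $\|z^i-z^j\|^2\le8r^2/q$ within each class. Lemma 3 and (10) provide a subspace $Z$, of dimension at most $D:=m+q$, with
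$$\sum_jp_j\operatorname{dist}(u^j,Z)\le4\sqrt{2qL\bar s}+8Lr/\sqrt q.\tag{11}$$

Let $t_1\ge t_2\ge\cdots$ be the singular values of the map $\mathbb R^N\to\mathcal H$ with columns
$$w^j:=\frac{\sigma u^j}{s_j(x)}=\frac{\sigma N}{\bar s}\,p_ju^j.$$
Inequality (6) gives $7n/4<\sum_i\log(1+t_i^2)$. The trace norm of a map is at most the sum of the norms of its columns. Applying this also after projection onto $Z^\perp$, which changes the map by rank at most $D$, we get
$$\sum_it_i\le\sum_j\|w^j\|,\qquad\sum_{i>D}t_i\le\sum_j\operatorname{dist}(w^j,Z).$$

Recall that $\sigma N\le18r\sqrt n$ and $\bar s\ge\varepsilon/2$. From $\log(1+t^2)\le2\log(1+t)$ and concavity,
$$\sum_{i\le D}\log(1+t_i^2)\le2D\log\Big(1+\frac{36Mr}\varepsilon\cdot\frac{\sqrt n}D\Big)\le2D\log\Big(1+\frac{36Mr}\varepsilon\Big)+2\sqrt n.$$
From $\log(1+t^2)\le t$, (11) and $Lr^2/\bar s\le2\kappa$,
$$\sum_{i>D}\log(1+t_i^2)\le18\sqrt n\Big(8\sqrt{q\kappa}+\frac{16\kappa}{\sqrt q}\Big)\le492\sqrt n\,\kappa^{3/4}.$$
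Adding the two estimates,
$$\tfrac74n<2D\log(1+36Mr/\varepsilon)+500\sqrt n\,\kappa^{3/4}.$$
The last term is at most $\frac34n+10^5\kappa^{3/2}$, which contradicts (9). □

### 3.2 Convergence analysis of Algorithm A

In this subsection $T$ is admissible and $J$ is the resolvent of Lemma 1.

**Proposition 3.** *Each iteration of Algorithm A ends after finitely many calls. Moreover, $\|y^k-J(x^k)\|\le\rho_k/4$ and, for all $z\in C$ and $w\in T(z)$,*
$$\langle w,y^k-z\rangle\le\frac{\alpha\rho_k}8\max\{\rho_k,\|z-J(x^k)\|\}+\alpha\|y^k-x^k\|\,\|y^k-z\|.\tag{12}$$

*Proof.* Step (a) ends by Theorem 1(i), because $T_k$ is bounded on $B(a,2r)$. Step (b) halves $r$ finitely many times. All the points produced lie in $C$, by convexity.

Write $z^*=J(x^k)$. We claim that $\|a-z^*\|\le r/2$ throughout the iteration. Initially, $u\in(T+N_C)(x^k)$ and $\alpha(x^k-z^*)\in(T+N_C)(z^*)$, so monotonicity gives $\|x^k-z^*\|\le\|u\|/\alpha$.

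Suppose that the claim holds on entering (a), and put $\ell=\sum_j\lambda_js_j$ for the accepted run. Since $z^*$ solves VIP$(T_k,C)$ and $T_k$ is strongly monotone with constant $\alpha$, we have $s_j(z^*)\ge\alpha\|z^j-z^*\|^2$. Therefore
$$0\le\alpha\|z_\lambda-z^*\|^2\le\ell(z^*)\le\alpha r^2/16.$$
So $\|z_\lambda-z^*\|\le r/4$. This proves the claim and the first estimate.

Consider the last run, where $r\le\rho_k$. The affine function $\ell$ is nonnegative at $z^*$ and at most $\alpha r^2/16$ on $C\cap B(z^*,r/2)$. Restricting it to the segment from $z^*$ to $z$ gives
$$\ell(z)\le\frac{\alpha r}8\max\{r/2,\|z-z^*\|\}.$$
Since $u^j-\alpha(z^j-x^k)\in T(z^j)$, monotonicity and Jensen's inequality yield
$$\langle w,y^k-z\rangle\le\ell(z)-\alpha\sum_j\lambda_j\langle z^j-x^k,z^j-z\rangle\le\ell(z)-\alpha\langle y^k-x^k,y^k-z\rangle.$$
This implies (12). □

**Theorem 2.** *Let $T$ be admissible and $S(T,C)\neq\emptyset$. Let $x^*$ be the solution nearest to $x^0$, and let $R\ge\max\{\rho,\|x^0-x^*\|\}$. The following hold whichever elements the oracle returns.*

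*i) $\{x^k\}$ and $\{y^k\}$ converge strongly to $x^*$, and the answers of the oracle are bounded in norm by some $M<\infty$.*

*ii) $\operatorname{Gap}_R(y^k)\le12\alpha R^2/(k+1)$.*

*iii) If $T$ is $(m,L)$-regular with $m\ge1$, and $\alpha=Lm^{-2/3}$, then an iterate with $\operatorname{Gap}_R(y^k)\le\varepsilon$ is obtained after*
$$O\left(\Big(m+m^{1/3}\frac{LR^2}\varepsilon\Big)\log^2\Big[\Big(2+\frac{\alpha R^2}\varepsilon\Big)\Big(2+\frac M{\alpha\rho}\Big)\Big]\right)$$
*oracle calls.*

*Proof.* i) Let $d_k=\|x^k-\hat x^k\|$, with $\hat x^k$ as in Lemma 1. By (4) and Proposition 3,
$$(k+2)d_{k+1}\le(k+1)(d_k+\rho_k/4).$$
Summing, we get $d_k\le\rho/(2(k+1))$. Lemma 1 gives $x^k\to x^*$. Hence $J(x^k)\to x^*$ and $y^k\to x^*$.

Let $r_k$ be the initial radius in iteration $k$. These radii are bounded, because $\{x^k\}$ is bounded. By Corollary 1 and the proof of Proposition 3, every query of iteration $k$ lies within $2r+r/2+r_k/2\le3r_k$ of $x^k$. So the queries form a bounded set, and so do the answers.

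ii) Since $I-J$ is nonexpansive, Lemma 1(ii) gives
$$\|x^k-y^k\|\le\frac{2R}{k+1}+d_k+\frac{\rho_k}4\le\frac{11R}{4(k+1)}.$$
Both $J(x^k)$ and $y^k$ lie within $2R$ of $x^*$, and hence within $4R$ of every $z\in B(x^0,R)$. Substituting in (12) gives (ii).

iii) The operator $T_k$ is $(m,L+\alpha)$-regular. Its answers have norm at most $M+3\alpha r_k\le7M+3\alpha\rho$, and all radii in iteration $k$ lie in $[\rho_k/2,\rho+2M/\alpha]$. Put $\tau_k=\log[(k+2)(2+M/(\alpha\rho))]$. Then iteration $k$ uses $O(\tau_k)$ radii.

For each radius, apply Theorem 1(ii) with accuracy $\alpha r^2/16$. Here
$$\kappa=16(L+\alpha)/\alpha\le32m^{2/3},$$
so the right side of (9) is $O(m\tau_k)$. By Corollary 1, step (a) costs $O(m\tau_k)$ calls, and iteration $k$ costs $O(m\tau_k^2)$. By (ii), $\lceil12\alpha R^2/\varepsilon\rceil$ iterations suffice. Since $m\alpha=m^{1/3}L$, the bound follows. □

## 4 Optimality of the cube root

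From now on $\mathcal H$ is infinite dimensional, $C=B(0,R)$ and $x^0=0$. A *deterministic method with $N$ calls* chooses $N$ query points in $\mathcal H$ and then an output, each as an arbitrary function of the previous answers.

### 4.1 A hard operator

Fix integers $N\ge m\ge1$, and put
$$\delta:=\frac1{6N},\quad\Lambda:=2\log\frac2\delta,\quad b:=\max\big\{1,\lfloor(m/\Lambda^2)^{1/3}\rfloor\big\},\quad K:=\lceil N/b^2\rceil+1.$$
Then $\Lambda\ge1$, $\Lambda\delta\le1$ and $Kb^2\le3N$.

The operator acts on pairs $(x,y)$. Here $x=(x_1,\dots,x_K)$ consists of $K$ blocks $x_s\in\mathbb R^{b^2}$, and $y=(y_2,\dots,y_K)\in\mathbb R^{K-1}$. The idea is to distribute a unit mass among the blocks. Each block carries a smoothed maximum of its coordinates, which is steep only if the block holds a substantial part of the remaining mass. Only a few blocks can do so at once, and the block being explored is almost unsmoothed.

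The remaining masses range over
$$\Omega:=\{\eta=(\eta_2,\dots,\eta_K):\ 1\ge\eta_2\ge\dots\ge\eta_K\ge0\}.$$
With the conventions $\eta_1=1$ and $\eta_{K+1}=0$, define for $1\le s\le K$
$$\mu_s(\eta):=\eta_s-\eta_{s+1},\qquad w_s(\eta):=(\eta_s+\delta)\exp\Big(-\frac{\Lambda\mu_s(\eta)}{\eta_s+\delta}\Big).$$
The function $w_s$ is convex, being the perspective of an exponential composed with an affine map. Direct differentiation shows that, on $\Omega$,
$$0<w_s\le\eta_s+\delta,\qquad\frac{\partial w_s}{\partial\eta_{s+1}}\ge0,\qquad\Big|\frac{\partial w_s}{\partial\eta_s}\Big|,\ \Big|\frac{\partial w_s}{\partial\eta_{s+1}}\Big|\le\frac{\Lambda w_s}{\eta_s+\delta}\le\Lambda.\tag{13}$$
Moreover,
$$\eta_{s+1}=0\ \Longrightarrow\ w_s\le\delta.\tag{14}$$
Indeed, by convexity it suffices to check $\eta_s=0$, where $w_s=\delta$, and $\eta_s=1$, where $w_s\le2e^{-\Lambda/2}=\delta$.

Give the coordinate $x_{s,j}$ the *level* $(s-1)b^2+j$, and give $y_s$ the level of $x_{s,1}$. Let $c_{s,j}$ be $\delta$ times the level of $x_{s,j}$, so that $0<c_{s,j}\le1/2$. On the unit simplex $\Sigma\subset\mathbb R^{b^2}$, put $E(\theta)=(1-\|\theta\|^2)/2\in[0,1/2]$. Define
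$$f_s(x,\eta):=\max_{\theta\in\Sigma}\big\{\langle\theta,\sqrt b\,x_s-c_s\rangle+w_s(\eta)E(\theta)\big\},$$
and let $\theta_s(x,\eta)$ be the unique maximizer.

Below, $\Delta$ denotes the value at a second, primed point minus the value at a first one. Adding the optimality conditions for $\theta_s$ at the two points gives
$$w_s\|\Delta\theta_s\|\le\sqrt b\,\|\Delta x_s\|+|\Delta w_s|,\tag{15}$$
where $w_s$ is evaluated at the first point. Consider the continuous maps
$$h(x,\eta):=(\sqrt b\,\mu_s\theta_s)_{s=1}^K,\qquad g(x,\eta):=\sum_{s=1}^K\big(\mu_sE(\theta_s)\nabla w_s-f_s\nabla\mu_s\big).$$

**Lemma 4.** *The map $(h,g)$ is monotone on $\mathbb R^{Kb^2}\times\Omega$, and*
$$\|g(x',\eta)-g(x,\eta)\|\le4\Lambda\sqrt b\,\|x'-x\|.\tag{16}$$

*Proof.* Since $w_s$ is convex and $E\ge0$,
$$f_s'-f_s\ge\sqrt b\,\langle\theta_s,\Delta x_s\rangle+E(\theta_s)\langle\nabla w_s,\Delta\eta\rangle.$$
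Consequently,
$$\langle h,\Delta x\rangle+\langle g,\Delta\eta\rangle\le\sum_s\big[\mu_s(f_s'-f_s)-f_s(\mu_s'-\mu_s)\big]=\sum_s(\mu_sf_s'-\mu_s'f_s).$$
The last expression changes sign when the two points are exchanged. Adding the two inequalities proves monotonicity.

Now fix $\eta$. We have $|\Delta f_s|\le\sqrt b\|\Delta x_s\|$ and, by (15), $|\Delta E(\theta_s)|\le\sqrt b\|\Delta x_s\|/w_s$. The $s$-th term of $g$ involves only the coordinates $s$ and $s+1$. By (13) and $\mu_s\le\eta_s+\delta$, each of them changes by at most $(\Lambda+1)\sqrt b\|\Delta x_s\|$. This gives (16). □

For each $(x,y)$, the map $\eta\mapsto g(x,\eta)+b\eta-\sqrt b\,y$ is continuous and strongly monotone on $\Omega$. So there is a unique $\eta=\eta(x,y)\in\Omega$ with
$$\langle g(x,\eta)+b\eta-\sqrt b\,y,\ \tilde\eta-\eta\rangle\ge0\qquad\forall\tilde\eta\in\Omega.\tag{17}$$
With this $\eta$, define
$$U(x,y):=\big(h(x,\eta),\ y-\sqrt b\,\eta\big).$$

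**Proposition 4.** *$U$ is monotone, continuous and $(m,50\Lambda)$-regular.*

*Proof.* Put $v=y-\sqrt b\,\eta$. Adding (17) at two points gives
$$\langle\Delta g,\Delta\eta\rangle\le\sqrt b\,\langle\Delta v,\Delta\eta\rangle.\tag{18}$$
Since $\Delta y=\Delta v+\sqrt b\,\Delta\eta$, Lemma 4 yields
$$\langle\Delta h,\Delta x\rangle+\langle\Delta v,\Delta y\rangle\ge\langle\Delta h,\Delta x\rangle+\langle\Delta g,\Delta\eta\rangle\ge0.$$
Thus $U$ is monotone.

Let $d$ be the distance between the two points. By (18), (16) and the monotonicity of $g(x',\cdot)$,
$$\sqrt b\,\|\Delta\eta\|\le\|\Delta y\|+4\Lambda\|\Delta x\|\le5\Lambda d.\tag{19}$$
In particular, $U$ is continuous.

Fix the first point. Call block $s$ *heavy* if $\mu_s>(\eta_s+\delta)/(b\Lambda)$ at that point. If $s$ is not heavy, then $w_s\ge(\eta_s+\delta)/3$, so $\mu_s/w_s\le3/(b\Lambda)$. For such a block, (13) and (15) give
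$$\|\Delta h_s\|\le\sqrt b\,|\Delta\mu_s|+\sqrt b\,\mu_s\|\Delta\theta_s\|\le3\|\Delta x_s\|+4\sqrt b\,(|\Delta\eta_s|+|\Delta\eta_{s+1}|).\tag{20}$$
If $b=1$, then $\theta_s\equiv1$ and (20) holds for every block; in this case put $V=\{0\}$. Otherwise let $V$ be spanned by the $x$-coordinates of the heavy blocks. In both cases, (19) and (20) give
$$\operatorname{dist}(\Delta U,V)\le3\|\Delta x\|+\|\Delta y\|+9\sqrt b\,\|\Delta\eta\|\le50\Lambda d.$$

It remains to bound $\dim V$ when $b>1$. The ratios $(\eta_{s+1}+\delta)/(\eta_s+\delta)$ are at most $1$, and their product is $\delta/(1+\delta)\ge e^{-\Lambda/2}$. For a heavy block the ratio is less than $e^{-1/(b\Lambda)}$. Hence there are at most $b\Lambda^2/2$ heavy blocks, and $\dim V\le b^3\Lambda^2/2\le m$. □

We show next that each call reveals at most one new level, and that a small gap requires reaching the last block.

**Proposition 5.** *i) If all coordinates of $(x,y)$ of level at least $l$ vanish, then all coordinates of $U(x,y)$ of level greater than $l$ vanish.*

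*ii) There is a point $\zeta$ with $\|\zeta\|^2\le10Kb$ such that $\langle U(\zeta),\hat\zeta-\zeta\rangle=1$ for every $\hat\zeta=(\hat x,\hat y)$ with $\hat x_K=0$.*

*Proof.* i) Let $l$ be the level of $x_{t,i}$. Solve (17) with $\Omega$ replaced by its face $\{\eta\in\Omega:\eta_s=0\ \forall s>t\}$, and call the solution $\eta$. For $t<s\le K$ we have $\mu_s=0$, $w_s=\delta$, $x_s=0$, $y_s=0$ and $x_{s-1,b^2}=0$. Using (13), the $s$-th coordinate of $g+b\eta-\sqrt b\,y$ is therefore at least
$$f_{s-1}-f_s\ge-c_{s-1,b^2}+c_{s,1}-\delta/2>0.$$
Every element of $\Omega$ is the sum of an element of the face and a nonnegative vector supported on the coordinates $s>t$. Hence $\eta$ solves (17) on all of $\Omega$. It follows that the $x_s$ and $y_s$ components of $U(x,y)$ vanish for $s>t$.

Suppose that $\theta_{t,j}>0$ for some $j>i$. Since $x_{t,i}=x_{t,j}=0$, optimality of $\theta_t$ gives
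$$w_t(\theta_{t,i}-\theta_{t,j})\ge c_{t,j}-c_{t,i}\ge\delta.$$
This is impossible, because $w_t\le\delta$ by (14) and $\theta_{t,i}-\theta_{t,j}<1$.

ii) Let $\mathbf 1$ denote a vector of ones. Define $\zeta=(x,y)$ by
$$\sqrt b\,x_s=-3\cdot\mathbf 1\quad(s<K),\qquad\sqrt b\,x_K=-\mathbf 1,\qquad y=\sqrt b\,\mathbf 1.$$
Then $\|\zeta\|^2\le9Kb+Kb$. Consider $\eta=\mathbf 1$, for which $\mu_K=1$ and the other masses vanish. We have $f_s\le-2$ for $s<K$, and $f_K\ge-3/2$. By (13) and (14), $|\partial w_K/\partial\eta_K|\le\Lambda\delta\le1$. For $\tilde\eta\in\Omega$, using $\sum_{s<K}\mu_s(\tilde\eta)=1-\tilde\eta_K$, we obtain
$$\langle g,\tilde\eta-\eta\rangle=E(\theta_K)\frac{\partial w_K}{\partial\eta_K}(\tilde\eta_K-1)+\sum_{s<K}\mu_s(\tilde\eta)(f_K-f_s)\ge0.$$
So $\eta=\mathbf 1$ solves (17). The only nonzero component of $U(\zeta)$ is then $\sqrt b\,\theta_K$, in the last block, and $\langle U(\zeta),\hat\zeta-\zeta\rangle=\langle\theta_K,\mathbf 1\rangle=1$. □

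### 4.2 The oracle complexity

Let $\mathcal T(m,L,M)$ be the class of admissible $(m,L)$-regular operators whose values on $C$ have norm at most $M$. Part (i) of the next theorem is the classical argument of [18], written for the gap.

**Theorem 3.** *Let $m\ge1$ and $M\ge LR$. For every deterministic method with $N$ calls, there are an operator $T\in\mathcal T(m,L,M)$ and an oracle for it such that the output $\hat z$ satisfies:*

*i) $\operatorname{Gap}_R(\hat z)\ge MR/\sqrt{N+1}$, if $N<m$;*

*ii) $\operatorname{Gap}_R(\hat z)\ge\dfrac{m^{1/3}LR^2}{10^4\,N\log^{5/3}(12N)}$, if $N\ge m$.*

*In case (ii), $T$ is point-to-point, so the bound holds even for an oracle that returns the whole set $T(x)$.*

*Proof.* We treat the output as query number $N+1$.

i) Take orthonormal vectors $e_1,\dots,e_{N+1}$. Let $T=\partial f$, where
$$f(x)=M\max_i|\langle e_i,x-z\rangle|,\qquad z=\sum_iz_ie_i,\qquad z_i=\pm R/\sqrt{N+1}.$$
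Then $z\in C$ and $T\in\mathcal T(m,L,M)$. At each query $x$, select an index $i$ maximizing $|\langle e_i,x\rangle|$ among those whose sign is not yet fixed, and give $z_i$ the sign opposite to that of $\langle e_i,x\rangle$. Whatever the later signs, the maximum defining $f(x)$ is attained at an index already fixed. The oracle returns the corresponding subgradient.

At the end, $f(\hat z)\ge MR/\sqrt{N+1}$. By homogeneity about $z$, any $w\in\partial f(\hat z)$ belongs to $\partial f(z)$ and satisfies $\langle w,\hat z-z\rangle=f(\hat z)$.

ii) Put $R_0=\sqrt{10Kb}$. For a linear isometry $Q$ from the domain of $U$ into $\mathcal H$, define
$$T(z):=\frac{LR}{50\Lambda R_0}\,Q\,U\Big(\frac{R_0}RQ^*z\Big).$$
By Proposition 4, $T$ is admissible and $(m,L)$-regular. On $B(0,R_0)$ we have $\|U\|\le\sqrt b+R_0+\sqrt{Kb}\le2R_0$. Hence $\|T\|\le LR\le M$ on $C$.

We choose the columns of $Q$ while the method runs. After seeing query number $l$, take the one or two columns of level $l$ to be orthonormal, orthogonal to the earlier columns, and orthogonal to the first $l$ queries. The columns of level greater than $N+1$ are taken orthogonal to all $N+1$ queries.

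The image of query $l$ under $Q^*$ then vanishes on all levels at least $l$. By Proposition 5(i), its answer depends only on columns already chosen. So the construction is consistent.

Since $(K-1)b^2\ge N$, the last block of $Q^*\hat z$ is zero. Testing the gap at $(R/R_0)Q\zeta\in C$, Proposition 5(ii) gives
$$\operatorname{Gap}_R(\hat z)\ge\frac{LR^2}{50\Lambda R_0^2}=\frac{b\,LR^2}{500\Lambda Kb^2}\ge\frac{b\,LR^2}{1500\Lambda N}.$$
The result follows from $b\ge m^{1/3}/(2\Lambda^{2/3})$ and $\Lambda=2\log(12N)$. □

Combining the upper and lower bounds, we arrive at the main result.

**Theorem 4.** *Let $\mathcal H$ be infinite dimensional, $C=B(0,R)$, $m\ge1$, $M\ge LR$ and $0<\varepsilon\le LR^2$. Let $\mathcal N$ be the least $N$ such that some deterministic method with $N$ calls achieves $\operatorname{Gap}_R\le\varepsilon$ for every $T\in\mathcal T(m,L,M)$ and every oracle for $T$. Put*
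$$\Psi:=\min\Big\{\frac{M^2R^2}{\varepsilon^2},\ m+m^{1/3}\frac{LR^2}\varepsilon\Big\},\qquad\tau:=\log\Big(2+\frac{mMR}\varepsilon\Big).$$
*There are absolute constants $c_1,c_2>0$ such that*
$$c_1\,\Psi\,\tau^{-5/3}\le\mathcal N+1\le c_2\,\Psi\,\tau^2.$$

*Proof.* By monotonicity, the output of Procedure S$(T,0,R,n)$ satisfies $\operatorname{Gap}_R(z_\lambda)\le\bar\varepsilon$. Theorem 1(i) and Corollary 1 therefore give
$$\mathcal N=O(M^2R^2/\varepsilon^2).\tag{21}$$

The nonexpansive map $J$ sends the bounded set $C$ into itself, so it has a fixed point [6], and $S(T,C)\ne\emptyset$. Apply Theorem 2(iii) with $\rho=R$. Since $\alpha R^2/\varepsilon\le MR/\varepsilon$ and $M/(\alpha R)\le mMR/\varepsilon$, we get
$$\mathcal N=O\big((m+m^{1/3}LR^2/\varepsilon)\,\tau^2\big).$$
Together with (21), this proves the upper bound.

If $\mathcal N<m$, Theorem 3(i) gives $\mathcal N+1\ge M^2R^2/\varepsilon^2\ge\Psi$. If $\mathcal N\ge m$, then $\log(12\mathcal N)=O(\tau)$ by (21), and Theorem 3(ii) gives $m^{1/3}LR^2/\varepsilon=O(\mathcal N\tau^{5/3})$. Adding the inequality $m\le\mathcal N$ proves the lower bound. □
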